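# Trapping the subgradient method on generic weakly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** With injected noise, the subgradient method converges only to local minimizers on generic weakly convex semialgebraic problems, where "generic" means after almost any linear tilt. For smooth functions, and for proximal methods, a random starting point can replace the noise. Whether this generic guarantee also holds for the noiseless subgradient method has been open. We show that it does not. We construct one Lipschitz, coercive, weakly convex, semialgebraic function such that, for *every* small tilt and the usual vanishing step sizes, the method converges to a strict saddle from a set of positive measure. The construction builds on the mechanism behind the tight lower bound for SGD without replacement: steps that cancel over an epoch still leave a force proportional to the step size. We make the iterates choose the sign of this force themselves, so that the trap follows the saddle wherever the tilt moves it.

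## 1 Introduction

The subgradient method minimizes a Lipschitz function $F$ through the iteration

$$z_{k+1}\in z_k-\alpha_k\,\partial F(z_k),$$

where $\alpha_k$ is the step size and $\partial F$ is the Clarke subdifferential. For nonconvex $F$, one would like its limit to be a local minimizer and not a saddle point.

For smooth functions, strict saddles are avoided if one either adds noise to every step (Pemantle, 1990) or draws the starting point at random (Lee et al., 2016). Nonsmooth functions have degenerate critical points, so guarantees for them are stated *generically*, that is, for the tilted function

$$F_v(z)=F(z)-\langle v,z\rangle$$

and almost every $v$. If $F$ is weakly convex and semialgebraic, then generically every critical point is a local minimizer or an *active strict saddle*. Davis and Drusvyatskiy (2022) showed that randomly initialized proximal methods avoid such saddles. Davis, Drusvyatskiy and Jiang (2021) and Bianchi, Hachem and Schechtman (2024) proved the same for the subgradient method with injected noise.

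This leaves the plain subgradient method. Davis, Drusvyatskiy and Jiang point out, after their Theorem 1.1, that it is unclear how to dispense with the noise. The question is the following.

> For weakly convex semialgebraic $F$, almost every tilt and almost every starting point, does the subgradient method converge only to local minimizers?

Bianchi et al. remark that random initialization alone should not be expected to avoid every active strict saddle. However, an isolated bad function does not answer the generic question. A trap built into $F$ at a fixed place stops working when a tilt moves the saddle away from it. After a generic tilt, the function is smooth along a manifold through the saddle, and nothing in its nonsmooth structure marks the saddle's position.

| Problem | Method | Randomness | Avoids strict saddles? |
|---|---|---|---|
| Smooth | Gradient | Noise or initial point | Yes (Pemantle; Lee et al.) |
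| Generic weakly convex | Proximal | Initial point | Yes (Davis and Drusvyatskiy) |
| Generic weakly convex | Subgradient | Noise | Yes (Davis et al.; Bianchi et al.) |
| Generic weakly convex | Subgradient | Initial point | **No (Theorem 1)** |

*Table 1: Saddle avoidance. The last three rows concern semialgebraic functions under almost every tilt.*

**Our Contributions:** We answer the question in the negative, with a counterexample that works for a whole ball of tilts (Theorem 1). Near its saddle, the function is a convex, positively homogeneous function plus a quadratic. The saddle satisfies the geometric conditions of the positive results above. We also show that any nondegenerate saddle of a smooth semialgebraic function can be turned into such a trap by adding variables (Corollary 1).

Our starting point is the lower bound of Rajput, Gupta and Papailiopoulos (2020) for SGD without replacement. There, the large parts of the steps cancel over an epoch, but they carry the iterate on an excursion proportional to $\alpha$. An asymmetric function turns that excursion into a systematic force. The oscillation of the subgradient method across a kink also cancels, and it can be made to exert a force in the same way. We design a function with several oscillation patterns that push in different directions. The iterates measure their own drift and then select the pattern that opposes it.

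## 2 Related Work

Davis and Drusvyatskiy (2022) give a weakly convex function whose saddle attracts a cone of starting points. That saddle has no active manifold, and they note that small tilts remove the phenomenon. Outside the weakly convex class, Li (2026) shows that stochastic subgradient methods can be attracted to a nonminimizer for an open set of tilts. Li and Hu (2026) give a bounded noise example at a sharply repulsive point. These examples do not address weakly convex problems, where noise is known to suffice. Cai, Lai and Li (2026) obtain noiseless guarantees for particular robust recovery objectives.

The construction of Rajput et al. (2020) refines one of Safran and Shamir (2020). Qiu et al. (2026) prove saddle avoidance for random reshuffling when the epoch map is smooth.

Some ingredients of our design come from elsewhere. Stabilization by feeding back differences goes back to Pyragas (1992). Alternating between waiting and acting is used by Insperger (2006). Repeatedly damping and amplifying a weak signal is the principle of Armstrong's (1922) superregenerative receiver. Schliserman, Sherman and Koren (2024) store information in gradient descent iterates to prove generalization lower bounds.

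## 3 Preliminaries and Notation

A function $F$ is *weakly convex* if $F+\rho\|\cdot\|^2$ is convex for some $\rho$. It is *semialgebraic* if its graph is a finite union of sets defined by finitely many polynomial inequalities.

A critical point $z^*$ is an *active strict saddle* if it lies on a smooth manifold $\mathcal M$ with the following properties near $z^*$:

- $F$ is smooth along $\mathcal M$;
- subgradients at points outside $\mathcal M$ are bounded away from zero;
- the Hessian of $F|_{\mathcal M}$ at $z^*$ has a negative eigenvalue.

**Assumption 1 (Step Sizes).** The steps are positive, tend to zero, and satisfy $0\le 1/\alpha_{k+1}-1/\alpha_k\le2$ for all large $k$.

This covers $\alpha_k=\alpha_0(k+1)^{-\gamma}$ for all $\alpha_0>0$ and $0<\gamma<1$. It also covers $\gamma=1$ when $\alpha_0\ge1/2$. Smaller $\alpha_0$ is handled by replacing $F$ with $F/\alpha_0$.

## 4 A Fixed Trap for SGD without Replacement

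We first show the mechanism in its original setting. Let $n$ be even and $L=64n$. Consider the piecewise quadratics

$$f_i(y)=-\frac{y^2}{2}+\sigma_i\Big(y+\frac L2\,y|y|\Big),$$

where half of the signs $\sigma_i$ are $+1$ and half are $-1$. Their gradients are Lipschitz, and their mean $-y^2/2$ has a strict maximum at $0$.

**Proposition 1.** *Run SGD without replacement with step $\alpha_j\le1/(16nL)$ in epoch $j$, where $\alpha_{j+1}\ge\alpha_j(1-2n\alpha_j)$. If $|y|\le4n\alpha_j$ at the start of epoch $j$, then $|y|\le4n\alpha_{j+1}$ at its end, for every permutation.*

The proof is in Appendix C. With vanishing steps, the iterates therefore converge to the maximizer from an interval of starting points. The excursion creates a force of order $\alpha L$, and the jump in curvature reverses its sign at $0$.

This trap does not survive a tilt. The maximizer moves to $-v$, while the force still changes sign at $0$. To answer the generic question, the sign must be chosen without knowing where the saddle is.

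## 5 A Trap for the Generic Case

Write $z=(x,y)\in\mathbb R^{22}\times\mathbb R$. Let $\chi$ be a $C^2$ piecewise polynomial equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Our function is

$$F(x,y)=h(x)+\chi(\|z\|^2)\Big(y\,\ell(x)-\frac{y^2}{2}\Big)+\max\{|y|-1,0\}.\tag{1}$$

Here $\ell$ is linear, and $h$ is convex, positively homogeneous and semialgebraic, with $h(x)\ge\|x\|/2$. Both are defined below. It follows that $F$ is Lipschitz, coercive, weakly convex and semialgebraic. On the unit ball it equals $h(x)+y\ell(x)-y^2/2$.

**Theorem 1.** *There is $\varepsilon>0$ such that the following holds for every tilt $v=(v_x,v_y)$ with $\|v\|\le\varepsilon$.*

1. *The point $z^*=(0,-v_y)$ is an active strict saddle of $F_v$.*
2. *For all step sizes satisfying Assumption 1, there is a nonempty open set $V$ such that, from almost every $z_0\in V$, the subgradient method on $F_v$ visits only points of differentiability and satisfies*
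$$\|z_k-z^*\|\le2\alpha_k\qquad\text{for all large }k.$$

In particular, Gaussian initialization leads to the saddle with positive probability, whatever rule is used to select subgradients. The full proof is in Appendix A. The result extends from $-y^2/2$ to any nondegenerate saddle.

**Corollary 1.** *Let $\psi$ be a $C^2$ semialgebraic function with bounded gradient and Hessian. Suppose $\nabla\psi(0)=0$ and $\nabla^2\psi(0)$ is invertible with $p\ge1$ negative eigenvalues. There is a Lipschitz, weakly convex, semialgebraic $G(x,y)$, with $x\in\mathbb R^{22p}$ and $G(0,y)=\psi(y)$, that has the following property. For every small tilt $v$ and all steps $\alpha_0(k+1)^{-\gamma}$ with $0<\gamma<1$, the subgradient method on $G_v$ converges to $(0,y^*)$ from a set of positive measure. Here $y^*$ is the solution of $\nabla\psi(y^*)=v_y$ near $0$.*

We now define $h$ and $\ell$. The method will move through four *modes*, called warm, read, $+$ and $-$, in *epochs* of four steps. A *state* is a pair $s=(\omega,j)$ of a mode $\omega$ and a counter $j\in\mathbb Z_4$. We split

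$$x=(c,r^1,r^2,r^3)\in\mathbb R^{16}\times(\mathbb R^2)^3.$$

There is one coordinate $c_s$ per state, with unit vector $e_s$. We call the planar vectors $r^i=(r^i_1,r^i_2)$ *registers*. Each state has gains $b_s^i$ and a force $u_s$, determined by its mode:

| Mode | $b^1$ | $b^2$ | $b^3$ | $u$ |
|---|---|---|---|---|
| warm | $0$ | $3/4$ | $0$ | $0$ |
| read | $4/5$ | $3/4$ | $0$ | $0$ |
| $\pm$ | $0$ | $0$ | $3/4$ | $\pm1$ |

Every state has one *default* transition, which advances the counter. It keeps the mode, except that $(\mathrm{warm},3)$ leads to $(\mathrm{read},0)$. For each sign $\sigma$ there are also the following *exit* transitions:

- $(\mathrm{read},3)\to(-\sigma,0)$, with label $(1,\sigma)$;
- $(\mathrm{read},3)\to(+,0)$, with label $(2,\sigma)$;
- $(\pm,3)\to(\mathrm{warm},0)$, with label $(3,\sigma)$.

Let $\theta$ be a small absolute constant and $\delta=\theta^4$. Set

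$$P_s(x)=\max\{\langle p,x\rangle:\ \|p\|\le1,\ \|p-e_s\|\le1/4\}.$$

For a transition $t:s\to s'$, define the convex *piece*

$$h_t(x)=P_s(x)-c_{s'}+\delta\sum_{i=1}^3\big(b_s^i\|r^i\|-r_2^i\big)+\tau_t(x).$$

Here $\tau_t=0$ for a default, and $\tau_t(x)=\delta\theta(\sigma r_1^i-\delta\theta c_s)$ for an exit with label $(i,\sigma)$. Finally, let

$$h(x)=\max\Big\{\frac{\|x\|}2,\ \max_t h_t(x)\Big\},\qquad \ell(x)=\sum_su_sc_s+\delta\sum_{i=1}^3r_1^i.\tag{2}$$

### 5.1 Sketch of proof for Theorem 1

If $x_k\approx\alpha_ke_s$, then a piece belonging to a transition $s\to s'$ is maximal, and $x_{k+1}\approx\alpha_{k+1}e_{s'}$. While the mode stays fixed, these moves cancel over each epoch. The excursion nevertheless acts on $y$ through $\ell$. With $y^*=-v_y$ and $Y_k=(y_k-y^*)/\alpha_k$, we get

$$y_{k+1}-y_k\approx\alpha_k^2(Y_k-u_s).$$

Thus $Y_k$ stays small if the pushes satisfy $u_s=\operatorname{sign}Y_k$.

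When $u_s=0$, the sign of $Y_k$ is the direction in which $y$ drifts. The difficulty is that this drift has size $\alpha_k^2$, while the unknown tilt has constant size. Rotational symmetry separates the two. Each step multiplies a register by a scalar and adds a vector $W_k$ that contains both the tilt and $y_k$. The misalignment $Q_k$ between the register and $W_k$ then obeys

$$Q_{k+1}=-\lambda_kQ_k+(y_{k+1}-y_k),$$

with *no additive term from the tilt*. The gains make $\lambda_k$ close to $0$, $3$ or $4$.

In read mode, register 1 amplifies the drift until it triggers an exit to the correct push. Register 2 ends the reading if the drift is too weak, and register 3 ends the push. The cycle takes $O(\log(1/\alpha_k))$ steps, far fewer than the roughly $1/\alpha_k$ steps needed to leave the saddle.

### 5.2 Discussion on possible improvements

The dimension and the constants are not optimized. The set $V$ is small and depends on the tilt and the steps, so the theorem does not say that trapping is likely in practice. We prove robustness to linear tilts, which is the notion of genericity used in the positive results. General smooth perturbations break the symmetry of the registers, and our proof does not cover them.

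## 6 Conclusions and Future Work

Random initialization cannot replace noise in the generic convergence theorem for the subgradient method. The oscillation across a kink can detect the drift away from a saddle and reverse it. It remains to find natural classes, such as smooth functions with an $\ell_1$ penalty, in which this is generically impossible. It would also be interesting to know whether a trap can survive all small smooth perturbations.

## A Proof of Theorem 1

Fix $\zeta=10^{-3}$. Take $\theta$ sufficiently small, and set $\delta=\theta^4$ and $\varepsilon=\delta^3$. Then take $\bar\alpha\le\varepsilon$ sufficiently small in terms of $\theta$. The notation $O(\cdot)$ hides absolute constants, and $O_\theta(\cdot)$ hides constants depending on $\theta$. Terms $o(1)$ tend to zero uniformly as $\bar\alpha\to0$ with $\theta$ fixed.

A *run* is a sequence satisfying

$$\begin{aligned}x_{k+1}&=x_k-\alpha_k(g_k+y_k\nabla\ell-w),\\ y_{k+1}&=y_k+\alpha_k\big(y_k-y^*-\ell(x_k)\big)+\alpha_k^2\xi_k,\end{aligned}\tag{3}$$

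where $g_k$ is a subgradient at $x_k$ of one of the functions attaining the maximum in (2), and

$$\|w\|,|y^*|\le\varepsilon,\qquad|\xi_k|\le\zeta/2,\qquad\alpha_k\le\bar\alpha,\qquad0\le\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\le2.$$

If $h$ is differentiable at $x_k$, then necessarily $g_k=\nabla h(x_k)$. The disturbance $\xi_k$ is needed only for Corollary 1.

Define

$$X_k=\frac{x_k}{\alpha_k}=(C_k,\delta R_k^1,\delta R_k^2,\delta R_k^3),\qquad Y_k=\frac{y_k-y^*}{\alpha_k},\qquad\Delta_k=y_{k+1}-y_k,$$

and $\kappa_k=\alpha_k/\alpha_{k+1}\in[1,1+2\alpha_k]$. Let $w^i$ be the part of $w$ in register $i$. Writing $A\wedge B=A_1B_2-A_2B_1$, set

$$W_k^i=(-y_k,1)+\frac{w^i}{\delta},\qquad Q_k^i=\frac{R_k^i\wedge W_k^i}{R_{k,2}^i}.$$

Time $k$ is *regular with state* $s=(\omega,j)$ if the following hold.

- **(R1)** For each state $a$, the error $|C_{k,a}-\mathbf 1_{a=s}|$ is at most $4\delta^2$ if $a$ has counter $j-1$, and at most $\theta^3\delta^2$ otherwise.
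- **(R2)** $R_{k,2}^i\in[0.1,1.1]$ for all $i$.
- **(R3)** $|Q_k^i|\le\sqrt\theta$ for all $i$, and $|Y_k|\le1/40$.

It is *ready* if it is regular with state $(\mathrm{warm},0)$ and

$$|Y_k|\le\frac1{50},\qquad|Q_k^1|\le2\alpha_k^2,\qquad\frac{\alpha_k^2}2\le|Q_k^2|\le2\alpha_k^2.\tag{4}$$

The ready points have nonempty interior. Indeed, all the inequalities are strict if $y_k=y^*$, $C_k=e_{(\mathrm{warm},0)}$, $R^i_{k,2}=1$, and $R^i_{k,1}$ is chosen so that $Q_k^i=\alpha_k^2$.

The first lemma describes one step, and the second describes a whole cycle.

**Lemma 1.** *Let time $k$ be regular with state $s$. Then $g_k=\nabla h_t(x_k)$ for a transition $t:s\to s'$. At time $k+1$, (R1) holds with state $s'$, and (R2) holds. Moreover:*

*(a) $\Delta_k=\alpha_k^2\big(Y_k-u_s+\xi_k+O(\delta^2)\big)$.*

*(b) There are $\lambda_k^i$ with $|\lambda_k^i-b_s^i/(1-b_s^i)|\le\zeta$ such that*
$$Q_{k+1}^i=-\lambda_k^iQ_k^i+\Delta_k,$$
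*except that an exit with label $(i,\sigma)$ adds a term $O(\theta)$ for that register $i$.*

*(c) If $t$ is an exit with label $(i,\sigma)$, then $\sigma Q_k^i\ge\theta/2$. If $t$ is the default, then $|Q_k^i|\le11\theta$ for every $i$ that labels an exit from $s$.*

**Lemma 2.** *In any run, every ready time is followed by a later ready time, and all times between them are regular.*

The third lemma handles null sets and the early steps. Its first part is known (see Bolte and Pauwels, 2020), and we include a proof for completeness.

**Lemma 3.** *Let $F$ be Lipschitz, semialgebraic, and the sum of a convex function and a $C^1$ function. Let $U$ be an open semialgebraic set of full measure on which $F$ is $C^2$. Put $T_\alpha(z)=z-\alpha\nabla F(z)$.*

*(i) For all but finitely many $\alpha>0$, the set $U\cap T_\alpha^{-1}(Z)$ is null whenever $Z$ is null.*

*(ii) For every $\alpha>0$ and nonempty open $V$, the map $T_\alpha$ sends some nonempty open subset of $U$ diffeomorphically onto an open subset of $V$.*

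*Proof of Theorem 1.* Let $y^*=-v_y$, and note that $\|\nabla\ell\|\le3$. Since $\partial h(0)$ contains the ball of radius $1/2$, it contains $v_x-y^*\nabla\ell$. Hence $z^*$ is critical.

On $\mathcal M=\{x=0\}$, the function locally equals $-y^2/2-v_yy$. For $x\ne0$, every $g\in\partial h(x)$ satisfies $\langle g,x\rangle=h(x)\ge\|x\|/2$. So near $z^*$, the $x$-part of every subgradient of $F_v$ has inner product at least $\|x\|/4$ with $x$. This proves part 1. It also gives the angle condition of Bianchi et al., and their Verdier condition holds because the $y$-part is affine.

For part 2, choose $k_0$ so that the steps from $k_0$ onward satisfy the conditions of a run and avoid the exceptional values in Lemma 3(i) for $F_v$. Let $V_0$ be the interior of the set of points that are ready at time $k_0$, with $w=v_x$. By Lemma 3(i), almost every point of $V_0$ has its entire forward orbit in $U$.

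Inside the unit ball, such an orbit satisfies (3) with $\xi_k=0$. By Lemma 2, every time $k\ge k_0$ of the run is regular, which gives $\|z_k-z^*\|\le2\alpha_k$. In particular the run stays in the unit ball, so it coincides with the orbit forever. Finally, apply Lemma 3(ii) to the steps $k_0-1,\dots,0$. This gives an open set $V$ that the first $k_0$ steps map diffeomorphically into $V_0$, through points of $U$. ∎

### A.1 Proof of Lemma 1

We omit the index $k$ where possible. Since $|y_k|\le2\varepsilon$, we have $W^i=(0,1)+O(\delta^2)$. Therefore

$$R_1^i=Q^iR_2^i+O(\delta^2)=O(\sqrt\theta).\tag{5}$$

With (R1) and (R2), this gives $\|X-e_s\|=O(\delta)$ and $\big|\|X\|^2-1\big|\le4\delta^2$. Thus $m:=1-1/\|X\|$ satisfies $|m|\le3\delta^2$.

*The maximal piece.* By homogeneity we may compare the pieces at $X$. Near $X$ we have $P_s=\|\cdot\|$. So the pieces with source $s$ are differentiable at $X$ and have value $1+O(\delta^2)$. A transition $t:a\to a'$ with $a\neq s$ has

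$$h_t(X)\le C_a+\tfrac14\|X\|-C_{a'}+O(\delta^2)\le\tfrac14+O(\delta^2).$$

Also $\|X\|/2=1/2+O(\delta^2)$. Hence only pieces with source $s$ can be maximal.

Their targets have counter $j+1$, which differs from $j$ and $j-1$ in $\mathbb Z_4$. Let $t_0$ be the default from $s$, and let $t$ be an exit from $s$ with label $(i,\sigma)$. By (R1) and (5),

$$h_t(X)-h_{t_0}(X)=\delta^2\theta\big(\sigma Q^iR_2^i-\theta+O(\theta^2)\big).$$

Both signs $\sigma$ are available and $R^i_2\in[0.1,1.1]$, so (c) follows.

*The update.* Substituting $\nabla h_t$ in (3) gives

$$C_{k+1}=\kappa_k\big(e_{s'}+mC_k+\mathbf 1_{t\text{ is an exit}}\,\delta^2\theta^2e_s+O(\delta^3)\big),\tag{6}$$

$$R_{k+1}^i=\kappa_k\Big(\Big(m-\frac{b_s^i}{\|R_k^i\|}\Big)R_k^i+W_k^i-E^i\Big).\tag{7}$$

Here $E^i=(\sigma\theta,0)$ if $t$ has label $(i,\sigma)$, and $E^i=0$ otherwise. Equation (7) is exact.

Since $\kappa_k=1+O(\delta^3)$, equation (6) gives $|C_{k+1,s}|\le4\delta^2$. Every other coordinate differs from that of $e_{s'}$ by $O(\delta^3)\le\theta^3\delta^2$. This is (R1) at time $k+1$.

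By (5), $R^i_{k,2}/\|R_k^i\|=1+O(\theta)$. So (7) gives $R^i_{k+1,2}=1-b_s^i+O(\theta)$, which implies (R2). Part (a) follows from $\ell(X)=u_s+O(\delta^2)$.

For (b), use $W_{k+1}^i=W_k^i-(\Delta_k,0)$ to write

$$Q_{k+1}^i=\frac{R_{k+1}^i\wedge W_k^i}{R_{k+1,2}^i}+\Delta_k.$$

Now substitute (7). The term $W_k^i\wedge W_k^i$ vanishes, and $E^i$ contributes $O(\theta)$ when it is nonzero. The remaining term is $-\lambda_k^iQ_k^i$, where

$$\lambda_k^i=\kappa_k\Big(\frac{b_s^i}{\|R_k^i\|}-m\Big)\frac{R_{k,2}^i}{R_{k+1,2}^i}=\frac{b_s^i}{1-b_s^i}+O(\theta).\qquad∎$$

### A.2 Proof of Lemma 2

Let $k_0$ be ready. Put

$$\alpha=\alpha_{k_0},\qquad Y=Y_{k_0},\qquad N=\ln(1/\alpha^2),\qquad q_k^i=Q_k^i/\alpha^2,\qquad\phi_k=\Delta_k/\alpha^2.$$

Write $u_k$ for the force of the state at time $k$. We work up to time $k_0+3N$ or the first irregular time, whichever comes first. The last step of the proof shows that no irregular time occurs during the cycle.

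In this window $\alpha_k=\alpha(1-o(1))$. We have $Y_{k+1}=\kappa_k(Y_k+\Delta_k/\alpha_k)$, so Lemma 1(a) gives $Y_k=Y+O(\alpha N)=Y+o(1)$. Since $|Y|\le0.02$, it follows that

$$|\phi_k-(Y-u_k)|\le\zeta,\qquad|Y_{k+1}-Y_k+\alpha u_k|\le0.07\alpha.\tag{8}$$

Call a register *resting* if its gain is zero, and *active* otherwise. A resting register never labels an exit, so it satisfies

$$|q_{k+1}-\phi_k|\le\zeta|q_k|.\tag{9}$$

An active register has $b/(1-b)=\lambda$, where $\lambda=4$ for register 1 and $\lambda=3$ for the others. Suppose $|\phi|\le D$ during $n$ active steps without an exit, starting at time $k$. Then

$$(\lambda-0.1)^n\Big(|q_k|-\frac D{1.9}\Big)\le|q_{k+n}|\le(\lambda+0.1)^n(|q_k|+D).\tag{10}$$

Indeed, one step $q\mapsto q'$ satisfies

$$|q'|+D\le(\lambda+0.1)(|q|+D),\qquad |q'|-\frac D{1.9}\ge(\lambda-0.1)\Big(|q|-\frac D{1.9}\Big).$$

If $|q_k|>D/1.9$, this inequality persists. Then $2.9|q|>D$ at each step, so the sign of $q$ alternates.

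*Warm mode.* Read mode begins at $k_1=k_0+4$. Until then $u_k=0$ and register 1 rests. By (4), (8) and (9),

$$|q^1_{k_1}-Y|\le3\zeta.\tag{11}$$

*Read mode.* Let $k_2$ be the first time in mode $+$ or $-$. Before $k_2$ we have $|\phi_k|\le0.021$. For times before $k_2$, (10) therefore gives

$$0.4\cdot2.9^n\le|q^2_{k_0+n}|\le3\cdot3.1^n,\qquad|q^1_{k_1+n}|\le4.1^n.$$

By Lemma 1(c), an exit requires one of these values to reach $\theta e^N/2$. An exit is forced at counter $3$ once one of them exceeds $11\theta e^N$. Since $\ln2.9>1$ and $\ln4.1<2$, for small $\bar\alpha$ we get

$$N/2\le k_2-k_0\le N.\tag{12}$$

Suppose now that $|Y|\ge1/100$. Then (11) gives $|q^1_{k_1}|\ge0.7|Y|$, with the sign of $Y$. We may take $D=1.1|Y|$ in (10), so

$$|q^1_{k_1+n}|\ge10^{-3}\cdot3.9^n,$$

with alternating signs. The exit therefore occurs within $N/\ln3.9+O_\theta(1)$ steps. Register 2 needs at least $N/\ln3.1-O_\theta(1)$ steps to trigger an exit, so the label is $(1,\sigma)$.

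The exit is chosen at time $k_2-1$, and $k_2-1-k_1\equiv3\pmod4$. Hence $\sigma=-\operatorname{sign}Y$. We conclude that

$$|Y|\ge1/100\quad\Longrightarrow\quad u_{k_2}=\operatorname{sign}Y.\tag{13}$$

*Push mode.* Let $k_3$ be the next time in warm mode. Register 3 rested from $k_0$ to $k_2$. By (9) and (12),

$$|q^3_{k_2}|\le\zeta^{N/2}e^N+\frac{0.021}{1-\zeta}\le0.03.$$

During the push, $0.97\le|\phi_k|\le1.03$. Thus $0.8\le|q^3_{k_2+1}|\le1.2$. For times before $k_3$, (10) gives

$$0.2\cdot2.9^n\le|q^3_{k_2+1+n}|\le3\cdot3.1^n.$$

As before, Lemma 1(c) yields

$$N/2\le k_3-k_2\le N.\tag{14}$$

Registers 1 and 2 rest throughout the push. By (9), for $i=1,2$,

$$|q^i_{k_3-1}|\le\zeta^{N/2-1}e^N+1.04\le2,$$

and one more application gives $0.9\le|q^i_{k_3}|\le1.1$. Since $\alpha_{k_3}=\alpha(1-o(1))$, the register conditions in (4) hold at $k_3$.

*The unstable coordinate.* By (8), (12) and (14),

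$$\big|Y_{k_3}-Y+\alpha u_{k_2}(k_3-k_2)\big|\le0.14\,\alpha N.$$

If $|Y|\ge1/100$, then (13) and (14) show that $Y_{k_3}-Y$ has the sign opposite to $Y$. Its size is $o(1)$, so $|Y_{k_3}|\le|Y|$. Otherwise $|Y_{k_3}|\le1/100+o(1)$. In both cases $|Y_{k_3}|\le1/50$.

*Regularity.* By Lemma 1, a first irregular time up to $k_3$ would have to violate (R3). The bound on $Y_k$ holds because $Y_k=Y+o(1)$. By (9), a resting register keeps $|Q|\le\sqrt\theta$.

The estimates above show that each register becomes active with $|Q|\le2\alpha^2\le\theta$. Its exits are first available within seven steps, and then every four steps. Whenever the default is chosen instead, $|Q|\le11\theta$. So up to and including the end of its active period, the register is at most eight steps past a time with $|Q|\le11\theta$. Each step multiplies $|Q|$ by at most $4.1$ and adds $O(\theta)$. Hence $|Q|=O(\theta)\le\sqrt\theta$.

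Thus all times up to $k_3\le k_0+2N$ are regular, and $k_3$ is ready. ∎

### A.3 Proof of Lemma 3

We use the following standard facts (van den Dries, 1998):

- Sets defined by first-order formulas from semialgebraic data are semialgebraic.
- A semialgebraic function is $C^2$ on an open semialgebraic set of full measure, so $U$ exists.
- A semialgebraic set with empty interior has lower dimension and is null.
- Semialgebraic maps do not increase dimension.

Let $S_\alpha=\{z\in U:\det(I-\alpha\nabla^2F(z))=0\}$. On $U\setminus S_\alpha$, the map $T_\alpha$ is a local diffeomorphism.

(i) Each rational point belongs to $S_\alpha$ for only finitely many $\alpha$. So the set of $\alpha$ for which $S_\alpha$ has interior is countable. It is also semialgebraic, and hence finite. For all other $\alpha$, the set $S_\alpha$ is null, and the claim follows.

(ii) Fix a point $p$. Since $F$ is Lipschitz, $\frac12\|z-p\|^2-\alpha F(z)$ has a minimizer $\bar z$. At $\bar z$, a $C^1$ function touches the convex part of $F$ from above. So $F$ is differentiable there, and $T_\alpha(\bar z)=p$. Thus $T_\alpha$, defined on the points of differentiability, is onto.

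The points outside $U$ have null image by dimension. The set $T_\alpha(S_\alpha)$ is null by Sard's theorem. Hence some point of $V$ is the image of a point of $U\setminus S_\alpha$, and the inverse function theorem applies there. ∎

## B Proof of Corollary 1

Rotate coordinates so that $\nabla^2\psi(0)$ is diagonal, with negative entries $-\mu_1,\dots,-\mu_p$ first. Define

$$G(x^1,\dots,x^p,y)=\psi(y)+\sum_{j=1}^p\mu_j\Big(h(x^j)+\chi(\|x^j\|^2+y_j^2)\,y_j\,\ell(x^j)\Big).$$

For small $v$, the point $y^*$ exists by the inverse function theorem. Write

$$\nabla\psi(y)-v_y=\nabla^2\psi(0)(y-y^*)+E(y).$$

Given $\beta>0$, we have $\|E(y)\|_\infty\le\beta\|y-y^*\|_\infty$ once $v$ and $y$ are small. Let $B=\max_j\mu_j$. Choose $\beta$ at most half of every positive eigenvalue of $\nabla^2\psi(0)$, and such that $\beta B/\mu_j^2\le\zeta/2$ for all $j\le p$.

Start at a large time $k_0$ with $\|y-y^*\|_\infty<B\alpha_{k_0}$ and with each block $(x^j,y_j)$, $j\le p$, ready for the steps $\mu_j\alpha_k$. These points contain an open set. By Lemma 3(i), almost all of them have orbits along which $G$ is differentiable. We show by induction that $\|y_k-y^*\|_\infty\le B\alpha_k$ on these orbits.

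Suppose the bound holds up to time $k$. Then block $j\le p$ satisfies (3) up to time $k+1$, with steps $\mu_j\alpha_k$, with $w=v_{x^j}/\mu_j$, and with

$$\xi_k=-\frac{E_j(y_k)}{\mu_j^2\alpha_k},\qquad|\xi_k|\le\frac\zeta2.$$

The step conditions hold for large $k_0$ because $\gamma<1$. This segment extends to a run by setting the later disturbances to zero. Lemma 2 then gives $|y_{k+1,j}-y_j^*|\le B\alpha_{k+1}$ and $\|x^j_{k+1}\|\le2B\alpha_{k+1}$.

For a coordinate $j$ with eigenvalue $\nu>0$,

$$|y_{k+1,j}-y_j^*|\le(1-\nu\alpha_k/2)B\alpha_k\le B\alpha_{k+1},$$

because $\alpha_{k+1}/\alpha_k=1-o(\alpha_k)$. This completes the induction. Lemma 3(ii) carries the set back to time $0$. ∎

## C Proof of Proposition 1

Fix an epoch with step $\alpha$ and iterates $y_0,\dots,y_n$. Put $\rho=4n\alpha=L\alpha/16$. A step with sign $\sigma$ reads

$$y_i=y_{i-1}-\alpha\sigma+\alpha\big(y_{i-1}-\sigma L|y_{i-1}|\big).$$

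The partial sums of the terms $\alpha\sigma$ have size at most $\rho/8$, and their total is zero. While $|y_i|\le2\rho$, the other terms add up to at most $2n\alpha(1+L)\rho\le\rho/4$ in absolute value. By induction, $|y_i-y_0|\le3\rho/8$ for all $i$, and $|y_n-y_0|\le\rho/4$.

If $|y_0|\le\rho/2$, then $|y_n|\le3\rho/4\le\rho(1-2n\alpha)$.

Otherwise, by symmetry, let $y_0\in[\rho/2,\rho]$. Then all $y_i$ are positive, and $a_i=1+Ly_i\ge1$ satisfies

$$a_i=(1-\sigma\alpha L)a_{i-1}+\alpha Ly_{i-1}\le\Big(1-\sigma\alpha L+\frac{\alpha^2L^2}8\Big)a_{i-1}.$$

Each sign occurs $n/2$ times, so

$$\frac{a_n}{a_0}\le\Big(1-\frac{\alpha^2L^2}2\Big)^{n/2}\le1-\frac{n\alpha^2L^2}8.$$

Therefore $0<y_n\le y_0-n\alpha^2L/8\le\rho(1-2n\alpha)$. In both cases, $|y_n|\le4n\alpha_{j+1}$. ∎
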